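# Causal Masks Help Exponentially (for Finding a Maximum with Dispersed Attention)

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum of a set does not depend on its order, so one would not expect a causal mask to help in finding it. We prove that it helps exponentially. Consider Transformers with fixed head dimension and with inverse temperature, precision and head count polylogarithmic in the number of items, $n$. On independent items from an unknown distribution, unmasked Transformers need $\Theta(\log n/\log\log n)$ layers for max retrieval, even with arbitrary feedforward maps, positional encodings and entropy-adaptive temperature. Masked Transformers need only $\Theta(\log\log n)$ layers, and their attention can be exactly uniform. On a vocabulary version of the task, the unmasked bound persists while two masked layers suffice. The mask lets a head take a measurement, show it to a few tokens, and then erase it using fresh samples. On worst-case sequences such erasure is impossible, and the comparison reverses.

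## 1 Motivation

A `softmax` head with bounded logits gives each of $n$ items a coefficient of order $1/n$. Veličković et al. (2025) call this *dispersion* and show that it defeats the search for a maximum at fixed precision. They propose an entropy-dependent temperature to delay it. Their results cover both BERT-style attention (*encoders*) and GPT-style attention (*decoders*), because the final token of a decoder attends to everything.

With $O(\log n)$ bits of precision, a coefficient of $1/n$ is still visible, and a deep enough network can find a maximum by binary search. We can therefore compare the two styles by the depth they need. **Does the mask change the number of layers needed to find a maximum?** The task is symmetric, the items are exchangeable, and an encoder can already be told every token's position. Nevertheless, the mask changes the answer exponentially.

**Key Theoretical Result.** Put $N=\lfloor n^{1/5}\rfloor$ and fix $C\ge2$. We study three tasks.

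- *Max retrieval.* Items have i.i.d. priorities from an unknown density on $[0,1]$, bounded by 2, and independent uniform labels in $[C]$. Return the label of the highest-priority item. This is the experiment of Veličković et al., with the priority distribution left unspecified.
- *Vocabulary maximum.* Tokens are i.i.d. from an unknown distribution on $\{0,\dots,N\}$ whose nonzero probabilities are at least $1/N$. Return the largest token. This is a sampled version of the task in their Corollary B.1.
- *Worst-case maximum.* Return the largest token of an arbitrary sequence in $\{0,\dots,N\}^n$.

A family of networks *solves* a task if its accuracy is $1-o(1)$, uniformly over the allowed distributions or sequences. It is *lean* if it has the resources listed in the abstract, as defined precisely below.

**Theorem 1.1 (Depth with and without a mask).** *The depth that lean Transformers need is as follows.*

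| Task | Encoder | Decoder |
|---|---|---|
| Vocabulary maximum | $\Theta(\log n/\log\log n)$ | $2$ |
| Max retrieval | $\Theta(\log n/\log\log n)$ | $\Theta(\log\log n)$ |
| Worst-case maximum | $\Theta(\log n/\log\log n)$ | $N^{1-o(1)}$ |

*The lower bounds hold for every lean family. The upper bounds use only uniform attention, $O(\log n)$ scalar heads and $O(\log n)$ bits of precision.*

**Background.** Hahn (2020), Barbero et al. (2024) and Pasten et al. (2025) show that a few tokens have little effect on a Transformer's output. Such arguments stop applying when small signals can be amplified, as in Chiang and Cholak (2022). Our bounds allow arbitrary amplification. Mohsenvand (2026) finds empirically that resolving nearby priorities is an obstacle separate from dispersion.

The cost of a maximum has been studied for one sum (Wagstaff et al., 2022), sum-aggregation graph networks (Rosenbluth et al., 2023), feedforward ReLU networks (Safran et al., 2023), and one head that must also find the minimum (Hsu and Xu, 2026). For masks, Ewer et al. (2024) separate the functions that encoders and decoders represent exactly. Chen et al. (2024) give a task on which *encoders* are exponentially shallower. Altabaa et al. (2026) bound the width of uniform-attention decoders by counting prefix sums. We know of no earlier depth separation in favour of decoders on a permutation-invariant task.

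Several tools are borrowed. We expand bounded logits into polynomials, as do Alman and Song (2023). Our lower bounds combine round elimination (Miltersen et al., 1998) with the entropy increments of a random walk (Kaimanovich and Vershik, 1983). Chakrabarti and Stoeckl (2021) prove related round bounds for deterministic linear queries. Our erasure is a statistical version of uncomputation (Bennett, 1973). The bit tests and prime moduli in Theorem 4.3 come from streaming sketches (Cormode and Muthukrishnan, 2005; Ganguly and Majumder, 2007).

**Primer on Lean Transformers.** There are $n$ item tokens, followed by a readout token with no item. Each token's initial state consists of its position and its item. In each of $L$ layers, and for each of $h$ heads, token $i$ computes from its state vectors $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb R^d$ with
$$\|\mathbf q_i\|_2\le\beta,\qquad \|\mathbf k_i\|_2\le1,\qquad \|\mathbf v_i\|_\infty\le1.$$
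The inverse temperature is absorbed into $\beta$. The head returns
$$\frac{\sum_j e^{\mathbf q_i\cdot\mathbf k_j}\,\mathbf v_j}{\sum_j e^{\mathbf q_i\cdot\mathbf k_j}},$$
where $j$ ranges over all tokens in an encoder and over $j\le i$ in a decoder.

Each output coordinate $y$ is stochastically rounded to $2^{-p}\lfloor2^py+U\rfloor$, with a fresh uniform $U\in[0,1)$. We assume $p\ge5\log_2n$. To include adaptive temperature, a token may first see the rounded entropy of its attention row, and then rescale its query within the bound $\beta$.

The new state is a function of the old state and the rounded outputs. The answer is a function of the readout's final state. All token-wise maps are arbitrary measurable functions and may depend on $n$.

A family is **lean** if $d=O(1)$ and $h,\beta,p\le(\log n)^{O(1)}$. This includes bounded queries and keys whose logits are scaled by $\log n$, or by any polynomial in the entropy. Throughout, $D=\beta+p$, logarithms are natural unless marked, and $n$ is sufficiently large.

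Our constructions use one property of attention. Suppose tokens emit integers of magnitude at most $2n^3$, scaled into $[-1,1]$. Then a uniform head lets each token recover their **exact sum** over the positions it attends to, since $2n^3(n+1)2^{-p}<1/2$.

## 2 Lean Attention Only Adds

We first replace attention by a simpler object. In a *sum network of cost $S$*, each position emits, in each layer, an element of a finite abelian group $G$ with $\log|G|\le S$. The emission depends on the position, its item, shared randomness, and what it has seen in earlier layers. In a *global* network it sees each layer's total. In a *causal* network it sees the sum of the emissions preceding it. The answer depends on the shared randomness and the layers' totals. We take $S\ge1$.

**Lemma 2.1 (Attention reduces to sums).** *Let $L,h,d\le n$. An $L$-layer encoder can be simulated by an $L$-layer global sum network of cost $S=hD^{O(d)}$, with failure probability $O(1/n)$ on every input. The same holds for decoders and causal sum networks.*

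In particular, lean Transformers have polylogarithmic cost.

*Proof.* Consider a head attending over $\nu$ tokens, and put
$$A(\mathbf q)=(A_0,A_k,A_v)=\frac1\nu\sum_j e^{\mathbf q\cdot\mathbf k_j}(1,\mathbf k_j,\mathbf v_j).$$
Its output is $A_v/A_0$, and its entropy is $\log(\nu A_0)-\mathbf q\cdot A_k/A_0$. We have $A_0\ge e^{-\beta}$ and $\|A\|_\infty\le e^\beta$. So, for a large absolute constant $c_1$, knowing $A$ to within $e^{-c_1D}$ determines both quantities to within $2^{-p}n^{-5}$.

Expand $e^{\mathbf q\cdot\mathbf k}=\sum_a\mathbf q^a\mathbf k^a/a!$ over multi-indices. Truncating at degree $r$ costs at most $e^\beta\beta^{r+1}/(r+1)!$. Rounding the coordinates of each $\mathbf k_j^a(1,\mathbf k_j,\mathbf v_j)$ to multiples of $2^{-t}$ costs at most $2^{-t}e^{\sqrt d\beta}$. Hence $r=O(D)$ and $t=O(dD)$ suffice, simultaneously for all allowed queries.

Each position emits these rounded monomials as at most $h(2d+1)(r+1)^d$ integers, summed modulo $2(n+1)2^t+1$. This gives the stated cost. A token can add its own term to a prefix sum. In an encoder, every token can also compute the readout's term, which depends only on earlier totals and shared randomness.

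Finally, put the rounding variables $U$ in the shared randomness and use the same ones in both computations. Until the first disagreement, each rounding differs with probability at most $n^{-5}$. There are $O(n^4)$ roundings. ∎

## 3 Encoders Must Be Deep

A total mixes the highest items with everything below them. We build inputs on which the lower items conceal the higher ones at every scale.

Fix an integer $B\ge2$ and define random arrays of *slots*. The array $\mathcal T_0$ is one slot holding a uniform label in $[C]$. To draw $\mathcal T_\ell$, choose $J$ uniformly in $[B]$, and concatenate $J$ independent copies of $\mathcal T_{\ell-1}$ followed by $B-J$ empty blocks of the same length. The *target* is the label in the last occupied slot. Given which slots are occupied, their labels are independent and uniform.

An *$\ell$-round protocol* is a randomised procedure with fixed finite abelian groups $G_1,\dots,G_\ell$. In round $r$ it adaptively chooses, for each slot, a map from the slot's contents to $G_r$, and learns the sum over all slots. Its cost is $\sum_r\log|G_r|$.

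**Lemma 3.1 (One round resolves one scale).** *An $\ell$-round protocol of cost at most $\sigma$ finds the target of $\mathcal T_\ell$ with probability at most $1/C+\ell\sqrt{\sigma/(2B)}$.*

*Proof.* We use induction, the case $\ell=0$ being clear. Fix the protocol's randomness. After subtracting known constants, empty slots contribute zero to the first round.

Let $Y_1,\dots,Y_B$ be independent copies of $\mathcal T_{\ell-1}$, and let $W_s$ be the first total when $J=s$. Then $W_0=0$ and $W_s=W_{s-1}+\psi_s(Y_s)$, where $\psi_s$ is the contribution of block $s$. Independence gives
$$I(Y_s;W_s)=H(W_s)-H(W_{s-1}),\qquad\text{so}\qquad\sum_{s=1}^B I(Y_s;W_s)\le\sigma.\tag{1}$$

For each $s$, we construct an $(\ell-1)$-round protocol for the input $Y_s$. It draws $W'$ from the law of $W_s$, independently of its input, and treats $W'$ as the first total. If $\ell=1$, it returns the resulting answer. Otherwise it proceeds as follows.

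1. In one round over $G_1\times G_2$, it obtains $\psi_s(Y_s)$ and the contribution of $Y_s$ to the second total. The second-round maps are those dictated by $W'$.
2. It samples $Y_1,\dots,Y_{s-1}$ conditionally on $W_{s-1}=W'-\psi_s(Y_s)$, choosing arbitrarily if this event is impossible.
3. It can now complete the second total. It runs rounds $3,\dots,\ell$, adding the sampled blocks' contributions itself.

The cost is still at most $\sigma$. Step 2 uses the true conditional law of the lower blocks given $Y_s$ and the first total. Thus the only change in distribution is that $(Y_s,W_s)$ has been replaced by $(Y_s,W')$. By Pinsker's inequality, this changes the success probability by at most $\sqrt{I(Y_s;W_s)/2}$.

When $J=s$, the target is that of $Y_s$. Apply the inductive hypothesis and average over $s$, using (1) and concavity. ∎

**Theorem 3.2 (Encoders cannot do better than guess).** *There is an absolute constant $c>0$ such that every encoder with*
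$$L\,(d\log D+\log h)\le c\log n$$
*has accuracy $o(1)$ on some distribution for vocabulary maximum, and accuracy at most $1/C+o(1)$ on some density for max retrieval.*

For lean encoders this gives all three lower bounds in Theorem 1.1, since a worst-case solution also solves the sampled task. At fixed depth and head dimension, one of $h,\beta,p$ must be polynomial in $n$.

*Proof.* We may assume $L\ge1$. Apply Lemma 2.1 and put $B=\lceil L^3S\log n\rceil$. Then $\log B=O(d\log D+\log h)$, so $B^{L+1}\le N$ if $c$ is small. With $\sigma=LS$, the error term in Lemma 3.1 is $o(1)$.

Given an array $\mathcal T_L$, use shared randomness to draw independent uniform $u_1,\dots,u_n\in(0,1]$. Assign position $i$ to slot $\lceil B^Lu_i\rceil$. With probability $1-o(1)$, every slot receives a position. We make each item a function of its slot's contents and the shared randomness. The global sum network then becomes an $L$-round protocol of cost at most $LS$.

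*Vocabulary maximum.* Use $B$ labels in the array. A position assigned to slot $s$ receives token $(s-1)B+\kappa$ if that slot holds label $\kappa$, and token $0$ if it is empty. Given the array, the tokens are i.i.d., with nonzero probabilities at least $B^{-L}\ge1/N$. Their maximum determines the target. Hence the average accuracy is at most $1/B+o(1)=o(1)$.

*Max retrieval.* Give position $i$ priority $(1+u_i)/2$ if its slot is occupied, and $u_i/2$ otherwise. In each occupied slot, the position with the largest $u_i$ inherits the slot's label. All other labels are drawn from the shared randomness. Given the occupancy pattern, priorities are i.i.d. with a density taking values in $\{0,2\}$, and labels are independent and uniform. The highest-priority item carries the target. Hence the average accuracy over patterns is at most $1/C+o(1)$.

In each case, some distribution has accuracy at most the average. ∎

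For the matching upper bounds, put $m=\lceil3\log_2n\rceil$ and replace each priority $\rho_i$ by $x_i=\lfloor2^m\rho_i\rfloor$. Each integer has probability at most $2n^{-3}$, so the $x_i$ are distinct with probability at least $1-1/n$. Vocabulary tokens are already integers below $2^m$.

With $m$ uniform heads, a layer can split an interval containing the maximum into $m$ parts, count the items in each, and keep the highest nonempty part. This finds the maximum in $O(m/\log m)$ layers. One more layer reads its label.

## 4 Erasure Behind a Mask

A masked head shows a different partial sum to each position. To use it for many measurements, we must remove each measurement before starting the next. Within one layer, no token knows what an earlier token added. It can, however, subtract an independent copy.

**Lemma 4.1 (Fresh samples erase a measurement).** *Consider a block of $n_0\le n$ i.i.d. items. Let $f_1,\dots,f_R$ be $\{0,1\}$-valued tests with $\mathbb Ef_r\le\alpha$, where $n_0\alpha\ge\log^2n$. Let $A_1,E_1,\dots,A_R,E_R$ be disjoint runs of $T$ positions in the block, occurring in that order. Positions in $A_r$ emit $f_r$ of their item, those in $E_r$ emit $-f_r$ of their item, and all others emit zero.*

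*With probability $1-n^{-\omega(1)}$, for every $r$, the prefix sum at the end of $A_r$ is within $\sqrt{n_0\alpha}\log n$ of $T\,\mathbb Ef_r$. It keeps this value until $E_r$ begins.*

*Proof.* The expectations from $A_s$ and $E_s$ cancel for every $s<r$. The centred summands are independent, have magnitude at most 1, and have total variance at most $n_0\alpha$. Bernstein's inequality bounds the failure probability for each $r$ by $2\exp(-\frac38\log^2n)$. Take a union bound. ∎

One scalar head can therefore make polynomially many measurements of the distribution. By Lemma 2.1, an entire lean encoder layer communicates only polylogarithmically many bits.

**Theorem 4.2 (Two masked averages find a maximum).** *A decoder with two layers, each having one uniform scalar head, solves vocabulary maximum. No lean one-layer decoder does.*

*Proof.* Apply Lemma 4.1 with $\alpha=1$, $T=\lfloor n/(2N)\rfloor$ and $f_r(x)=\mathbf 1\{x\ge r\}$ for $1\le r\le N$. Let $x^*$ be the top of the distribution's support. Then $T\,\mathbb Ef_r$ is zero for $r>x^*$, and is at least $T/N=\Omega(n^{3/5})$ for $r\le x^*$. The error is at most $\sqrt n\log n$.

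In layer two, the last position of $A_r$ emits 1 if its prefix sum exceeded $T/(2N)$. All other emissions are zero. The total is $x^*$, which is the largest token except with probability $e^{-n/N}$.

A one-layer decoder has the same readout as a one-layer encoder, so Theorem 3.2 gives the last claim. ∎

Max retrieval is harder. The winning item appears only once, so no other sample can erase it. Moreover, as we narrow down the candidates, fewer measurements fit above the noise, while the range of possible thresholds may stay large. We handle this by decoding thresholds from hashed counts.

**Theorem 4.3 (Masked averages retrieve a label).** *A decoder with $O(\log\log n)$ layers and $O(\log n)$ uniform scalar heads per layer solves max retrieval.*

*Proof.* Use $m$ and $x_i$ from Section 3, and write $F(t)=\Pr(x_i\ge t)$.

We need one primitive, *announcement*. Suppose some tokens raise a flag. One layer counts flags, so each flagged token learns whether it is the first. In a second layer, the first one emits a message together with a presence bit. That token and all later tokens receive the message.

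Set $n_0=\lfloor n/m\rfloor$. The construction runs in stages, each using four layers and the next block of $n_0$ positions. Before a stage, all tokens from its block onwards know a threshold $t$, determined by earlier blocks, such that
$$a\le F(t)\le8a.\tag{2}$$
Here $a$ follows a fixed schedule. Initially $t=0$ and $a=1$. Put $k=n_0a$. While $k\ge m^{40}$, the stage will establish (2) for
$$a'=k^{-1/16}a.$$

*A good threshold has a heavy dyadic interval.* The integers $u$ with $3a'\le F(u)\le6a'$ form an interval above $t$. Its probability is at least $3a'-2n^{-3}\ge2a'$. It is a union of at most $2m$ dyadic intervals. So one of them, say $\{x:\lfloor x/2^s\rfloor=y\}$, has probability at least $a'/m$. Its left endpoint satisfies
$$3a'\le F(2^sy)\le6a'.\tag{3}$$

*Some prime isolates this interval.* Take the first $K=\lceil32m^2k^{1/16}\rceil$ primes, all of which are at most $K^2$. Two distinct $m$-bit integers are congruent modulo at most $m$ primes. By averaging, one of our primes $\pi$ satisfies
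$$\Pr\big(x\ge t,\ \lfloor x/2^s\rfloor\ne y,\ \lfloor x/2^s\rfloor\equiv y \bmod \pi\big)\le\frac{8am}{K}\le\frac{a'}{4m}.\tag{4}$$

*The network tries every choice.* Consider all triples $(s,\pi,r)$, where $0\le s\le m$, $\pi$ is one of these primes, and $r$ is a residue modulo $\pi$. Their number is $R\le(m+1)K^3=O(m^7k^{3/16})$. Give each triple its own segment of the block. A segment consists of four consecutive runs $A,A',E',E$, each of length $T=\lfloor n_0/(4R)\rfloor$.

With $\alpha=8a$, the error in Lemma 4.1 is at most $m\sqrt k$. On the other hand, $Ta'/m=\Omega(k^{3/4}/m^8)$. Since $k\ge m^{40}$,
$$m\sqrt k<\frac{Ta'}{4m}.\tag{5}$$

*Layer one proposes thresholds.* For each of the $m$ bit positions $i$, one head uses the runs $A,E$ to measure the test
$$\mathbf 1\big\{x\ge t,\ \ \lfloor x/2^s\rfloor\equiv r\bmod\pi,\ \ \text{bit $i$ of }\lfloor x/2^s\rfloor\text{ is }1\big\}.$$
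All tokens in a segment's $A'\cup E'$ see the same sums. They form an integer $\hat y$ by setting bit $i$ exactly when the corresponding sum is at least $Ta'/(2m)$. Their proposal $u$ is $2^s\hat y$, clipped to $[t,2^m-1]$.

Consider the triple $(s,\pi,y\bmod\pi)$ from (3) and (4). A one bit of $y$ gives an expected sum of at least $Ta'/m$. A zero bit gives at most $Ta'/(4m)$. By (5), this segment proposes $2^sy$.

*Layer two checks the proposals.* Each segment uses $A',E'$ to measure $\mathbf 1\{x\ge u\}$. The proposals depend only on earlier blocks and on the runs of types $A$ and $E$. After conditioning on those items, the tests are fixed and Lemma 4.1 applies again.

The last token of $A'$ raises a flag if its sum lies in $[2Ta',7Ta']$. By (3) and (5), at least one token does so. By (5), every flagged proposal satisfies $a'\le F(u)\le8a'$.

*Layers three and four* announce the first flagged proposal. This restores (2), with failure probability $n^{-\omega(1)}$.

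Each stage replaces $k$ by $k^{15/16}$. After $O(\log\log n)$ stages we have $m^{37}\le k<m^{40}$. The stages have used $o(n)$ positions, so the maximum is among the remaining positions with probability $1-o(1)$.

Call a remaining item a *survivor* if $x_i\ge t$. Given $t$, the number of survivors is binomial, with mean between $m^{37}$ and $16m^{41}$. It therefore lies in $[1,m^{42}]$ with probability $1-o(1)$.

To finish, repeatedly announce the first remaining item with $x_i\ge t$, together with its label. Each recipient replaces $t$ by $x_i+1$. Earlier tokens were unflagged and stay unflagged. When the $x_i$ are distinct, this lists the left-to-right records among the survivors.

The survivors' priorities are in uniformly random order, so their record indicators are independent with means $1,1/2,1/3,\dots$. By Chebyshev's inequality, $\lceil50\log m\rceil$ announcements suffice with probability $1-o(1)$. The readout returns the last label announced. ∎

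Both constructions rely on later items having the same distribution as earlier ones. Without that redundancy, a decoder is subject to the entropy argument that Nayak (1999) used for quantum and reversible automata.

**Proposition 4.4 (In the worst case, the mask hurts).** *A lean decoder solving worst-case maximum needs $N/(\log n)^{O(1)}$ layers, and $O(N)$ layers suffice.*

*Proof.* For the upper bound, announce all records. There are at most $N+1$.

For the lower bound, assume $L\le N$, pass to a causal sum network, and fix its randomness. Let $Z_i\in G^L$ collect the prefix sums after position $i$. For a fixed token $x$, the update is
$$(z_1,z_2,\dots)\mapsto\big(z_1+\phi_{i,1}(x),\ z_2+\phi_{i,2}(x,z_1),\ \dots\big),$$
which is a bijection.

Let $M=\lfloor N/2\rfloor$, and feed in the tokens $2i-\xi_i$ for $i\le M$, with independent fair bits $\xi_i$. Bijectivity gives $I(\xi_i;Z_i)=H(Z_i)-H(Z_{i-1})$. These informations sum to at most $LS$.

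Now choose $J$ uniformly in $[M]$, and replace all tokens after position $J$ by zeros. The maximum determines $\xi_J$, while the network's answer is a function of $(J,Z_J)$. Pinsker's inequality bounds its accuracy by $1/2+\sqrt{LS/(2M)}$. ∎

Appendix A shows that the depth in Theorem 4.3 has the optimal order, which completes Theorem 1.1.

## 5 Conclusions

Encoders and decoders both disperse, but they recover from dispersion at very different costs. An unmasked lean layer gives all tokens access to one short summary. A masked layer, on independent samples, can deliver polynomially many summaries to different tokens. On these tasks, the mask saves more depth than any polylogarithmic adjustment of temperature can.

The results have three limits.

- They are asymptotic statements about expressivity. The networks depend on $n$, the constants in Theorem 4.3 are very large, and we have not tested whether training discovers erasure.
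- Theorem 3.2 allows growing head dimension, but gives nothing once $d$ reaches order $\log n/\log\log n$.
- The model includes absolute and rotary positional encodings, but excludes arbitrary additive biases between pairs of positions. Some such exclusion is necessary, since the causal mask is itself a bias of that kind.

## Appendix A: Optimality of Theorem 4.3

**Proposition A.1.** *A lean decoder with $L\le\frac12\log_2\log n$ has accuracy at most $1/C+o(1)$ on some density for max retrieval.*

*Proof.* Define a *capped problem* on $k$ positions. Draw $b,z_1,\dots,z_k$ independently and uniformly from $[0,1]$. Independently for each $i$, let $\tilde X_i$ be blank with probability $1/2$, and otherwise let it be $z_i$ with a uniform label. The item $X_i$ equals $\tilde X_i$ if $z_i\le b$, and is blank otherwise. The goal is the label of the highest nonblank item. An all-blank input counts as a success.

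Map a nonblank item to priority $(1+z_i)/2$, and a blank to an independent item with priority uniform on $[0,1/2]$. Given $b$, this is max retrieval with density at most 2. By Lemma 2.1, it suffices to bound $\mathrm{acc}(L,n)$, where $\mathrm{acc}(\ell,k)$ is the best accuracy of an $\ell$-layer causal sum network of cost $S$ on the capped problem.

We claim that, for $1/w$ a positive integer and $K\sim\mathrm{Bin}(k,w)$,
$$\mathrm{acc}(\ell,k)\le\mathbb E\,\mathrm{acc}(\ell-1,K)+\sqrt{2S\big(w+w^2k\lceil\log_2k\rceil\big)}.\tag{6}$$

*Isolating a smaller instance.* Fix the network's randomness. Let $\psi_i$ be its first-layer map at position $i$, shifted so that a blank contributes zero. Divide $[0,1]$ into cells of length $w$, and let $J$ be the cell containing $b$. Call $j$ *special* if $z_j\in J$.

Fix a balanced binary tree of intervals on $[k]$. For special $j$, let $I_j$ be the largest node whose only special position is $j$. These intervals are disjoint. Let $\Omega$ record $J$, the special set, the $z_i$ of the other positions, and all items outside $\bigcup_jI_j$.

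Given $\Omega$, the special items form a rescaled capped problem, independent of the other items. Write
$$M_j=\sum_{i\in I_j}\psi_i(X_i)=V_j+\psi_j(X_j).$$
Given $\Omega$, the $V_j$ are independent of one another and of the special items. Denote their laws by $\nu_j$.

*The sums $M_j$ conceal the special items.* For a node $I$, a position $j\in I$ and fixed $(z_i)_{i\in I}$, let $\eta_j(I)$ be the mutual information between $\tilde X_j$ and
$$\sum_{i\in I:\ z_i\le z_j}\psi_i(\tilde X_i).$$
Telescoping in increasing order of $z_j$, as in (1), gives $\sum_{j\in I}\eta_j(I)\le S$.

If $I_j=I$ is not the root, then $z_j\in J$ and the sibling $I'$ contains a special position. Given $(z_i)_{i\in I}$, this has probability at most $w^2|I'|$. For the root, the bound is $w$. Summing over nodes,
$$\mathbb E\sum_{j\text{ special}}\eta_j(I_j)\le S\big(w+w^2k\lceil\log_2k\rceil\big).\tag{7}$$

Let $\Delta^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that $\mathrm{TV}\le\Delta$, that $\Delta^2\le\mathrm{KL}$, and that $\Delta^2$ is subadditive over products.

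Fix $\Omega$, $b$ and all the $z_i$. Let $\nu_j^x$ be $\nu_j$ shifted by $\psi_j(x)$, and let $\bar\nu_j$ be its average over $x\sim\tilde X_j$. Since $j$ is the only special position in $I_j$, we have $\eta_j(I_j)=\mathbb E_x\mathrm{KL}(\nu_j^x\|\bar\nu_j)$. For nonblank $x$,
$$\Delta^2(\nu_j^x,\nu_j)\le2\,\mathrm{KL}(\nu_j^x\|\bar\nu_j)+2\,\mathrm{KL}(\nu_j\|\bar\nu_j).$$
A blank has probability $1/2$ and leaves $\nu_j$ unchanged. Therefore $\mathbb E_x\Delta^2(\nu_j^x,\nu_j)\le2\eta_j(I_j)$. Capping can only reduce the left side.

Now replace each $M_j$ by an independent draw $M'_j\sim\nu_j$. By (7) and Jensen's inequality, the joint law of $\Omega$, the special items and these sums changes in total variation by at most the last term of (6).

*Removing the first layer.* Put $\Omega$ and the $M'_j$ in the shared randomness. Special position $j$ samples the other items of $I_j$ conditionally on $V_j=M'_j-\psi_j(X_j)$, choosing arbitrarily if this is impossible. With the true $M_j$, this would reproduce the true input law.

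Extend the $I_j$ to a partition of $[k]$ into intervals, using the public items between them. Each special position now knows all items and first-layer prefix sums in its interval. It can simulate that interval in layers $2,\dots,\ell$, emitting the interval's total in each layer. This is an $(\ell-1)$-layer causal sum network on the special items. Success on the original instance implies success on the smaller one, with $K=0$ counted as a success. This proves (6).

*Iteration.* Put $Q=S\log^3n$ and $k_r=(16Qn)^{2^{-r}}/(16Q)$, so that $k_0=n$. Since $S$ is polylogarithmic and $2^L\le\sqrt{\log n}$, we have $k_L\ge\log n$.

For $r<L$ and $k_r\le k\le n$, choose $w=1/\lceil\sqrt{Qk}\rceil$. Then $kw\ge2k_{r+1}\ge2\log n$. The last term of (6) is $O(1/\log n)$, and a Chernoff bound gives $\Pr(K<k_{r+1})\le n^{-1/4}$. Finally,
$$\mathrm{acc}(0,k)\le\frac1C+\int_0^1(1-b/2)^k\,db\le\frac1C+\frac2{k+1}.$$
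Applying (6) $L$ times gives $\mathrm{acc}(L,n)\le1/C+O((L+1)/\log n)=1/C+o(1)$. ∎
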